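\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bits}{\{0,1\}}

\title{A Short Proof That Structured d-DNNF\\ Is Not Closed Under Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vinall-Smeeth showed that a function with a structured d-DNNF of size $n$ can
have a negation that needs structured DNNF of size $n^{\tilde\Omega(\log n)}$.
The existing proofs import a separation from communication complexity, which
in turn rests on a query-to-communication lifting theorem or on a spectral
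analysis. We prove the theorem from the definitions, for an explicit function
and with the lower bound $n^{\Omega(\log n/(\log\log n)^3)}$. The function is
built from a two-party variant of a tournament due to Ben-David and Kothari.
The lower bound comes from a greedy procedure whose only tool is the
pigeonhole principle. As in the original work, it follows that structured
d-DNNF is more succinct than SDD.
\end{abstract}

\section{Introduction}

Knowledge compilation compares representations of Boolean functions by their
size and by the operations that can be carried out on them efficiently. Two
well-studied languages are structured d-DNNF \cite{PD08} and its sublanguage
SDD \cite{Dar11}. Both allow us to count models, and to conjoin circuits over
a common v-tree, in polynomial time. An SDD can also be negated in polynomial
time. Vinall-Smeeth \cite{VS24} showed that this convenience has a price in
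succinctness.

\begin{theorem}\label{thm:sep}
For every $n$, some Boolean function $f$ has a structured d-DNNF of size at
most $n$, while every SDD for $f$ has size
$n^{\Omega(\log n/(\log\log n)^3)}$.
\end{theorem}

He derived this from his main theorem, which says that negation can blow up a
structured d-DNNF even if we give up determinism.

\begin{theorem}\label{thm:main}
For every $n$, some Boolean function $f$ has a structured d-DNNF of size at
most $n$, while every structured DNNF for $\neg f$ has size
$n^{\Omega(\log n/(\log\log n)^3)}$.
\end{theorem}

In \cite{VS24} both bounds are written $n^{\tilde\Omega(\log n)}$, leaving the
power of $\log\log n$ unspecified. The purpose of this paper is to give a
short, self-contained proof of Theorem~\ref{thm:main}.

The original proof has three layers. The first is an unambiguous DNF whose
negation has no short certificates, due to Balodis et al.\ \cite{BBGJK21}. The
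second is the lifting theorem of G\"o\"os et al.\ \cite{GLMWZ16}, which, as in
\cite{GKY22}, turns that DNF into a function that is hard for one fixed
partition of the variables. The third makes the function hard for all balanced
partitions, using copies of variables, pairwise independent permutations and
Chebyshev's inequality \cite{Seg08,Kno17}.

Each layer has since been revisited. Pabbaraju \cite{Pab26} gave an optimal
DNF and lifted it with a constant-size gadget, by an eigenvalue argument that
requires estimates on elementary symmetric polynomials. Ben-David and Kothari
\cite{BK26} gave a very simple explicit function for the first layer. Arenas,
Broadrick, Liew and Van den Broeck \cite{ABLV26} replaced the third layer by a
multi-partition lifting theorem. Applying it to known fixed-partition
separations, they obtain, for infinitely many $n$, the bound
$n^{\Omega(\log n)}$ even against unstructured DNNF. This is stronger than the
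bound proved here.\footnote{They also prove an exponential separation for
general d-DNNF by a direct argument. The small circuit in that result is not
structured, so it does not yield Theorem~\ref{thm:main}.} Still, every route to
Theorem~\ref{thm:main} that we know of passes through the lifting machinery of
\cite{GLMWZ16} or that of \cite{Pab26}.

Our proof needs no query-to-communication lifting. We borrow from \cite{BK26}
the idea of a tournament whose champion must win every match within a total
budget. Our contribution is to decide each match by the \emph{parity of the
first position at which two words differ}, and to show that the rectangles of
the resulting function can be bounded by greedily fixing symbols. As in
\cite{Pab26}, the inputs that are hard to cover are those on the diagonal.
Measuring progress by density is familiar from proofs of lifting theorems
\cite{RM99,GLMWZ16}. For the third layer we observe that it suffices to read
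each input bit through a pointer. Indirect addressing is a classical device in
the study of decision diagrams \cite{BHR95}, and so is the use of control bits
to defeat every partition \cite[Chapter~7]{KN97}.

Section~\ref{sec:prelim} recalls the circuit classes, and
Section~\ref{sec:cc} their link to rectangles. Section~\ref{sec:main} proves
the two theorems. The proof of Theorem~\ref{thm:main} uses no outside results.

\section{Unambiguous DNF, structured d-DNNF and SDD}\label{sec:prelim}

\subparagraph{Formulas}
Logarithms are to base two. A \emph{term} is a conjunction of literals on
distinct variables. A \emph{$w$-DNF} is a disjunction of terms with at most
$w$ literals each, where $w\ge1$. It is \emph{unambiguous} if no assignment
satisfies two of its terms.

\subparagraph{Circuits}
An \emph{NNF} is a circuit $\C$ of fan-in two $\wedge$- and $\vee$-nodes whose
leaves are literals or constants. Its size $|\C|$ is its number of nodes, and
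$\sat(\C)$ is its set of satisfying assignments. For a node $u$ of a circuit
or a tree, $u_\ell$ and $u_r$ are its children and $\var(u)$ is the set of
variables occurring at or below it. An NNF is a \emph{DNNF} if
$\var(u_\ell)\cap\var(u_r)=\emptyset$ at each $\wedge$-node $u$. It is a
\emph{d-DNNF} if, in addition, no assignment satisfies both children of a
$\vee$-node.

\begin{definition}
A \emph{v-tree} over $V$ is a rooted full binary tree with leaf set $V$. A
DNNF \emph{respects} it if each $\wedge$-node $u$ satisfies
$\var(u_\ell)\subseteq\var(t_\ell)$ and $\var(u_r)\subseteq\var(t_r)$ for some
node $t$ of the tree. A DNNF that respects some v-tree is \emph{structured}.
\end{definition}

When a circuit represents $f$, we take its v-tree to be over all the variables
of $f$. This is no restriction, as missing variables can be attached above the
root. Our upper bound comes from a standard observation.

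\begin{lemma}\label{lem:dnf}
An unambiguous $w$-DNF has an equivalent structured d-DNNF of size at most
$2w\cdot2^w$.
\end{lemma}

\begin{proof}
Each term accepts at least a $2^{-w}$ fraction of the assignments and no two
terms overlap, so there are at most $2^w$ terms. Fix any v-tree. Bracket each
term according to this tree, using at most $2w-1$ nodes, and join the terms by
fewer than $2^w$ $\vee$-nodes. By unambiguity the result is a d-DNNF.
\end{proof}

\subparagraph{SDDs}
Sentential decision diagrams occur only in Theorem~\ref{thm:sep}, and we need
just two facts about them \cite{Dar11}. Every SDD, viewed as a circuit, is a
structured d-DNNF. If $f$ has an SDD of size $s$, then $\neg f$ has an SDD of
size $s^{O(1)}$.

\section{Structured Circuits and Rectangle Covers}\label{sec:cc}

Let $(X,Y)$ be a partition of a set of variables. An
\emph{$(X,Y)$-rectangle} is a set of assignments $A\times B$ with
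$A\subseteq\bits^X$ and $B\subseteq\bits^Y$. For a two-party function
$g\colon\bits^N\times\bits^N\to\bits$, let $\Cov_0(g)$ be the least number of
rectangles whose union is $g^{-1}(0)$, the partition being the one between the
two arguments.

Every node of a v-tree gives a small rectangle cover. This is well known
\cite{PD10,BCMS16}, and we prove the form that we use.

\begin{lemma}\label{lem:rect}
Let $\C$ be a DNNF respecting a v-tree over $V$, let $t$ be a node of that
tree, and put $X=\var(t)$ and $Y=V\setminus X$. Then $\sat(\C)$ is a union of
at most $|\C|+1$ $(X,Y)$-rectangles.
\end{lemma}

\begin{proof}
Let $H$ consist of the constant $1$ and the functions computed by the nodes
$u$ of $\C$ with $\var(u)\subseteq X$. It suffices to show, by induction, that
every node $u$ computes a function of the form
\[
\bigvee_{h\in H} h(X)\wedge s_h(Y).
\]
This is clear if $\var(u)\subseteq X$ or $\var(u)\subseteq Y$, which covers
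the leaves, and the form is preserved by disjunction. So let $u$ be a
$\wedge$-node with variables in both $X$ and $Y$, and let $t'$ be a tree node
with $\var(u_\ell)\subseteq\var(t'_\ell)$ and $\var(u_r)\subseteq\var(t'_r)$.
As $\var(t')$ meets both $X$ and $Y$, the node $t'$ is a proper ancestor of
$t$, so all of $X$ lies under one child of $t'$. Hence one child of $u$
computes a function of $Y$ alone. Conjoin this function to each $s_h$ in the
expression for the other child.
\end{proof}

\section{Proof of Theorems~\ref{thm:sep} and~\ref{thm:main}}\label{sec:main}

\subsection{Proof Outline}

The heart of the proof is a separation for one fixed partition.

\begin{theorem}\label{thm:fixed}
For every power of two $k\ge8$ there are $N\le7k^3\log k$ and a function
$g\colon\bits^N\times\bits^N\to\bits$ such that
\begin{enumerate}
\item $g$ has an unambiguous $(28k\log k)$-DNF, and
\item $\Cov_0(g)\ge k^{k^2}$.
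\end{enumerate}
\end{theorem}

Pointers then carry the separation over to all v-trees.

\begin{theorem}\label{thm:pointer}
If $g\colon\bits^N\times\bits^N\to\bits$ has an unambiguous $w$-DNF, then
there is a Boolean function $f$ such that
\begin{enumerate}
\item $f$ has an unambiguous $w(\lceil\log 3N\rceil+1)$-DNF, and
\item every structured DNNF for $\neg f$ has size at least $\Cov_0(g)-1$.
\end{enumerate}
\end{theorem}

Before proving these statements, we check that they suffice.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:pointer} to the function of Theorem~\ref{thm:fixed}.
The resulting $f$ has an unambiguous $O(k\log^2k)$-DNF. By
Lemma~\ref{lem:dnf} it has a structured d-DNNF of size at most
$2^{ck\log^2k}$, for an absolute constant $c$. The claimed bound is
asymptotic, so we may assume that $n$ is large. Let $k$ be the largest power
of two with $ck\log^2k\le\log n$. Then $k=\Theta(\log n/(\log\log n)^2)$, and
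every structured DNNF for $\neg f$ has size at least
\[
k^{k^2}-1=n^{\Omega(\log n/(\log\log n)^3)}.\qedhere
\]
\end{proof}

\subsection{From One Partition to Every V-tree}

\begin{proof}[Proof of Theorem~\ref{thm:pointer}]
Let $m=\lceil\log3N\rceil$. The function $f$ has one variable $z_\alpha$,
called a \emph{cell}, for each address $\alpha\in\bits^m$. It also has $2N$
\emph{pointers} $a_1,\dots,a_N,b_1,\dots,b_N$, each a block of $m$ further
variables. Set
\[
f=g\bigl((z_{a_1},\dots,z_{a_N}),\,(z_{b_1},\dots,z_{b_N})\bigr).
\]

For (1), take a term $D$ of the DNF for $g$ and choose addresses for the at
most $w$ pointers through which $D$ reads its variables. Form the conjunction
saying that these pointers hold the chosen addresses and that the addressed
cells hold the values required by $D$. It has at most $w(m+1)$ literals. Do
this for all terms and all choices, merging repeated literals and discarding
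contradictory conjunctions. An input with $f=0$ satisfies none of the
resulting terms. An input with $f=1$ satisfies exactly one, since it
determines both $D$ and the addresses.

For (2), let $\C$ be a structured DNNF for $\neg f$. The root of its v-tree
has $2^m\ge3N$ cells below it. Walk down from the root, always moving to a
child with at least half of the current node's cells, and stop at the first
node $t$ with fewer than $2N$ cells. At least $N$ cells lie in $\var(t)$, and
at least $N$ lie outside it. Point $a_1,\dots,a_N$ at distinct cells inside,
point $b_1,\dots,b_N$ at distinct cells outside, and set all other cells to
$0$. This restricts $\neg f$ to $\neg g$, with the first argument inside
$\var(t)$ and the second outside. Fixing variables takes rectangles to
(possibly empty) rectangles, so Lemma~\ref{lem:rect} gives
$\Cov_0(g)\le|\C|+1$.
\end{proof}

\subsection{Idea of the Construction}

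We first recall the idea behind the function of \cite{BK26}. Suppose that $k$
players meet in a round-robin tournament, and that each match goes on until
one side scores. Call a player the champion if she wins all her matches in
total time $O(k)$. There is at most one champion, and she has a short
certificate, namely the record of her matches. Now suppose that nobody ever
scores. To rule out one player we must exhibit $\Omega(k)$ scoreless moments in
her matches, and to rule out everybody we need $\Omega(k^2)$.

In our two-party version, each party holds one word per match, and a score is a
position at which the two words differ. The two players of a match own
alternate positions. The point of this rule is that, to make a player win, we
only need two inputs that share suitable prefixes and then \emph{differ}. If a
set of inputs contains no such pair, then some next symbol must be unusually
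popular in it. We will fix that symbol and repeat.

\subsection{The Construction}

Let $k\ge8$ be a power of two and let $\Sigma=\bits^{2\log k}$, an alphabet of
$k^2$ symbols. The \emph{players} are $1,\dots,k$, and the set $E$ of
\emph{matches} consists of all unordered pairs of distinct players. In the
match $\{i,j\}$ with $i<j$, player $i$ \emph{owns} the odd positions and
player $j$ owns the even positions. Each party's input assigns a word of
length $7k$ to every match, so it is an element of
\[
U=(\Sigma^{7k})^E=\bits^N,\qquad
N=\tbinom k2\cdot7k\cdot2\log k\le7k^3\log k.
\]

\begin{definition}
Let $x,y\in U$. For a match $e$ with $x_e\ne y_e$, let $d_e\ge1$ be the first
position at which $x_e$ and $y_e$ differ. The owner of this position
\emph{wins} $e$. If $x_e=y_e$, nobody wins $e$. Player $i$ is a
\emph{champion} if she wins all her $k-1$ matches and
\[
\sum_{e\ni i}d_e\le7k.
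\]
We set $g(x,y)=1$ if and only if there is a champion.
\end{definition}

\begin{lemma}\label{lem:upper}
The function $g$ has an unambiguous $(28k\log k)$-DNF.
\end{lemma}

\begin{proof}
Any two players share a match, so an input has at most one champion. To an
input $(x,y)$ with champion $i$, associate the term that fixes the first $d_e$
symbols of $x_e$ and of $y_e$ for each $e\ni i$. It fixes at most $14k$
symbols, that is, at most $28k\log k$ bits. Any input satisfying this term has
the same champion $i$ and the same $d_e$ for $e\ni i$, and so has the same
associated term. Hence the distinct associated terms form an unambiguous DNF
for $g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
Part (1) is Lemma~\ref{lem:upper}. For part (2), note that $g(x,x)=0$ for all
$x\in U$. A rectangle $A\times B\subseteq g^{-1}(0)$ contains $(x,x)$ exactly
when $x$ lies in $S=A\cap B$. It is therefore enough to show that
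$|S|/|U|\le k^{-k^2}$. We may assume $S\ne\emptyset$, and we use only that
$g(x,y)=0$ for all $x,y\in S$.

We grow a prefix $p_e$ for each match $e$, starting from empty words. Let
$U_p$ be the set of $x\in U$ such that every $x_e$ begins with $p_e$, and let
$S_p=S\cap U_p$. Call $|S_p|/|U_p|$ the \emph{density}; initially it is
$|S|/|U|$. The \emph{next position} of $e$ is $|p_e|+1$.

To \emph{advance} $e$ is to append to $p_e$ a symbol that is most frequent,
among the members of $S_p$, at the next position of $e$. This divides $|U_p|$
by $k^2$ and $|S_p|$ by at most $k^2$. So the density never drops, and $S_p$
stays non-empty. Call an advance \emph{profitable} if it divides $|S_p|$ by at
most $k$. A profitable advance multiplies the density by at least $k$.

The \emph{load} of player $i$ is $\sum_{e\ni i}|p_e|$. She is \emph{ready} if
she owns the next position of each of her matches.

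\begin{claim}\label{claim:profit}
If player $i$ is ready and has load at most $6k$, then one of her matches can
be advanced profitably.
\end{claim}

To see this, fix $x\in S_p$. Suppose some $y\in S_p$ differs from $x$ at the
next position of every match of $i$. Then $i$ wins all her matches on $(x,y)$,
with $\sum_{e\ni i}d_e\le6k+(k-1)$, so $g(x,y)=1$, a contradiction. Thus each
$y\in S_p$ agrees with $x$ at one of these $k-1$ positions. By the pigeonhole
principle, at one of them at least $|S_p|/k$ members of $S_p$ agree with $x$.
This proves the claim.

Now do the following for $i=1,\dots,k$ in turn.
\begin{enumerate}
\item[(a)] Make $i$ ready, by advancing once each of her matches whose next
position she does not own.
\item[(b)] While the load of $i$ is at most $6k$, advance one of her matches
profitably, using Claim~\ref{claim:profit}, and then advance the same match
once more, so that she is ready again.
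\end{enumerate}
Each iteration of (b) raises the load of $i$ by two, so the procedure ends.
The words never run out: an iteration of (b) leaves the prefix it extends with
length at most $6k+2$, step (a) advances each match at most twice overall, and
$6k+4<7k$.

At the end every load exceeds $6k$. An advance adds one to exactly two loads,
so there were more than $3k^2$ advances. Fewer than $k^2$ of them were made in
step (a). Hence there were more than $k^2$ iterations of (b), each containing
a profitable advance. As the final density is at most $1$, we conclude that
$k^{k^2}\cdot|S|/|U|\le1$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The separation from SDD is
deduced as in \cite{VS24}.

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Take $f$ from Theorem~\ref{thm:main}. An SDD of size $s$ for $f$ gives an SDD,
and hence a structured DNNF, of size $s^{O(1)}$ for $\neg f$. So
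$s=n^{\Omega(\log n/(\log\log n)^3)}$.
\end{proof}

\section{Conclusion and Open Problems}

The quasi-polynomial cost of negating a structured d-DNNF, and with it the gap
to SDD, can be established by elementary counting. The factors of $\log\log n$
in our bound come from the lengths of the symbols and of the pointers. They can
be removed by heavier methods \cite{Pab26,ABLV26}, and it would be interesting
to remove them by a greedy argument. One obstacle is that
Claim~\ref{claim:profit} gains density only because there are more symbols
than players.

Vinall-Smeeth also proves lower bounds for disjunction and existential
quantification \cite{VS24}, which we have not reproved. These require a lower
bound on partitions into rectangles for a function that has a small cover. Is
there an equally direct proof of such a bound?

\end{document}
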